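\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{problem}{\bf Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\title{\LARGE\bf Local Optimal Regulation without Hyperbolicity: An Existence Criterion and an Al'brekht--Lukes Theorem for One Critical Mode}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The theorem of Al'brekht and Lukes solves the nonlinear regulator problem near an equilibrium when the Hamiltonian matrix is hyperbolic. We study the local problem without hyperbolicity, for control-affine systems with quadratic input cost and stabilizable linearization. For nonnegative state costs, stabilizing optimal controls exist if and only if some neighborhood of the equilibrium contains no other complete motion of zero cost. We then allow state costs of either sign, assuming analytic data and a Riccati solution that is stabilizing except for a simple zero eigenvalue or a simple imaginary pair. There are exactly three possibilities. The value is $-\infty$; or it is analytic but almost nowhere attained; or it is attained by a unique feedback, in which case we determine its exact smoothness and the decay rate. For minimum-energy control with one oscillatory mode, optimal controls therefore exist near the equilibrium unless the drift has a center. Under the same assumptions of analyticity and one critical mode, every locally dissipative system has an analytic storage function. With two critical modes the value function need not be differentiable.
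\end{abstract}

\section{Introduction}
Much of nonlinear optimal control design rests on one local result. If the Riccati equation of the linearized problem has a stabilizing solution, then so does the Hamilton--Jacobi--Bellman equation (HJBE), and this solution is analytic when the data are \cite{Albrekht,Lukes}. Its gradient describes the stable manifold of a hyperbolic equilibrium of a Hamiltonian system. The same fact underlies nonlinear $H_\infty$ control \cite{vdS} and the stable manifold method \cite{SvdS}.

Hyperbolicity is lost when an undamped mode is invisible to the quadratic part of the cost, and also when an $L_2$-gain bound equals the norm of the linearization. For linear systems this boundary case is well understood \cite{Willems71,LR,PZ,Trouble}. For nonlinear systems, Krener \cite{Krener} solved the HJBE at the nonhyperbolic points arising in output regulation, where the critical modes belong to an uncontrolled exosystem. Sakamoto \cite{Sak23} proved global existence of optimal controls under detectability and growth conditions. In \cite{Sak24} he examined a pendulum with no state cost, found a nonsemisimple $1{:}{-1}$ resonance and a family of periodic orbits at the hanging position, and suggested that optimal controls may fail to exist there and in a wider class of degenerate problems.

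In this paper we determine when such a failure occurs near an equilibrium. Theorem~\ref{thm:exist} gives a necessary and sufficient condition for the existence of stabilizing optimal controls. It requires a nonnegative cost and a stabilizable linearization, and allows any spectrum. Our main result, Theorem~\ref{thm:main}, extends the Al'brekht--Lukes theorem to analytic problems with one critical mode, with no nondegeneracy assumption on the nonlinear terms. The leading term of a single formal series decides whether the value is finite, whether it is attained, and how smooth it is.

Two consequences follow. First, for minimum-energy control with one oscillatory mode, local existence is equivalent to Poincar\'e's center--focus problem. The local structure found in \cite{Sak24} requires every Lyapunov coefficient to vanish, and otherwise there is a $C^\infty$ optimal feedback. Second, we obtain a nonlinear Kalman--Yakubovich--Popov lemma at the critical gain: with one critical mode, a locally dissipative analytic system has an analytic storage function. For general dissipative systems, even a differentiable storage function may fail to exist \cite{RS}.

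The closest work on the Hamiltonian side concerns two degrees of freedom and a nonzero quartic coefficient in the normal form of Sokol'skii \cite{Sok}. For one sign the equilibrium is stable \cite{LM}. For the other, its parabolic invariant manifolds are parametrized in \cite{Gaivao}. We need such manifolds in every dimension and at every order of degeneracy, including infinite order, together with their regularity at the equilibrium itself. Our construction uses the parametrization method \cite{BFLM} and a Lyapunov--Schmidt reduction, a classical tool at this resonance \cite{vdM}. Minimum-energy functions also appear in physics as nonequilibrium potentials, and their loss of smoothness at codimension-two bifurcations was studied in \cite{GT}.

\section{Problem setting}
Consider the system and cost
\begin{gather}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\ u\in\R^m,\label{eq:sys}\\
J=\liminf_{T\to\infty}\int_0^T L\,dt,\qquad L=\ell(x)+\tfrac12|u|^2.\nonumber
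\end{gather}
The data are smooth near the origin, with $f(0)=0$, $\ell(0)=0$ and $\nabla\ell(0)=0$. Put $A=Df(0)$, $B=g(0)$ and $Q=D^2\ell(0)$. \emph{Throughout, $(A,B)$ is stabilizable.}

A \emph{process} is a solution $(x,u)$ of (\ref{eq:sys}) with $u\in L^2_{\rm loc}$. Given $\delta>0$, it is \emph{admissible} if $|x(t)|\le\delta$ for $t\ge0$ and $x(t)\to0$. Let $V_\delta(x_0)$ be the infimum of $J$ over admissible processes starting at $x_0$. A process is \emph{optimal} if it attains a finite infimum. The problem is \emph{stably solvable} if, for every $\varepsilon>0$, each state close enough to $0$ has an optimal process that stays in $|x|\le\varepsilon$.

The Hamiltonian and its vector field $X_H$ are
\begin{gather}
H(x,p)=p\cdot f(x)-\tfrac12|g(x)^\top p|^2+\ell(x),\nonumber\\
\dot x=\partial_pH,\qquad \dot p=-\partial_xH.\label{eq:ham}
\end{gather}
The HJBE is $H(x,\nabla U)=0$. For any $C^1$ function $U$, completing the square gives
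\begin{multline}
\int_0^TL\,dt=U(x(0))-U(x(T))\\
+\int_0^T\Big(H(x,\nabla U)+\tfrac12|u+g^\top\nabla U|^2\Big)dt.\label{eq:square}
\end{multline}
A \emph{storage function} \cite{Willems72} is a bounded function $S$ on a neighborhood of $0$ such that $S(x(T))-S(x(0))\le\int_0^TL\,dt$ for all processes in that neighborhood. We impose no sign on $S$. By (\ref{eq:square}), $-U$ is a storage function whenever $H(x,\nabla U)\ge0$.

\medskip\noindent{\bf Assumption C (one critical mode).}
The data are real analytic, and
\begin{equation}
A^\top P+PA-PBB^\top P+Q=0\label{eq:are}
\end{equation}
has a symmetric solution $P$ such that the eigenvalues of $A_P=A-BB^\top P$ have negative real parts, except for either a simple eigenvalue $0$ or a simple pair $\pm i\omega$, $\omega>0$. We set $d=1$ in the first case and $d=2$ in the second.

\medskip\noindent{\em Problem statement:}
\begin{problem}\label{pb:1}
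For $\ell\ge0$, characterize stable solvability.
\end{problem}
\begin{problem}\label{pb:2}
Under Assumption C, decide whether $V_\delta$ is finite and attained, and find its regularity.
\end{problem}

Table~\ref{tbl} previews the answer to Problem~\ref{pb:2}. The formal series $w(q)$, $q\in\R^d$, is defined in \S~\ref{sec:nf}.

\begin{table*}[t]
\centering
\begin{tabular}{l|l|l|l}
Leading term of $w$ & Value function & Optimal control & Storage function\\\hline
$a|q|^{2k}$, $a>0$, $k$ odd & $C^\infty$ & unique & polynomial\\
$a|q|^{2k}$, $a>0$, $k$ even & $C^{k,1}$, not $C^{k+1}$ & unique & polynomial\\
none ($w=0$) & analytic & none for almost every state & analytic\\
takes negative values & $-\infty$ & none & none
\end{tabular}
\caption{The local problem under Assumption C}\label{tbl}
\end{table*}

\section{A model example}
Take $\dot q=i\omega q+u$ with $q,u\in\C$, and $\ell=a|q|^{2k}$ with $k\ge2$. The linearized problem does not depend on $a$.

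For $a>0$, the function $\sqrt{2a}\,|q|^{k+1}/(k+1)$ solves the HJBE and gives a stabilizing feedback. It is smooth only for odd $k$. For $a=0$, the feedback $u=-\varepsilon q$ costs $\varepsilon|q(0)|^2/4$, so the infimum is zero and is not attained. For $a<0$, waiting on a circle makes the cost arbitrarily negative.

We shall see that this example displays all the behavior possible under Assumption C. Analyticity is needed for this. The costs $\ell=\pm e^{-1/|q|^2}$ have the same Taylor series as $\ell=0$, but one has optimal controls (by Theorem~\ref{thm:exist}) and the other has value $-\infty$.

\section{Existence analysis}
In this section $\ell\ge0$, and Assumption C is not used. Let $\phi_t$ be the flow of $f$. A \emph{silent motion} is an orbit of $f$, defined for all $t\in\R$, on which $\ell=0$. We consider the following condition.
\begin{enumerate}
\item[(I)] Some neighborhood of $0$ contains no silent motion other than $0$.
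\end{enumerate}
Fix $K$ with $A+BK$ Hurwitz. The feedback $u=Kx$ shows that
\begin{equation}
0\le V_\delta(x)\le C|x|^2\quad\text{near }0.\label{eq:quad}
\end{equation}

\subsection{Compactness of cheap processes}
Assume (I), and let the ball $|x|\le\delta$ lie in that neighborhood. Consider processes in this ball, defined on intervals exhausting $\R$, whose cost tends to zero on each compact interval. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a silent motion, hence to $0$. Applying this to time shifts gives two facts about processes on $[0,\infty)$ in the ball.
\begin{enumerate}[(a)]
\item A process of finite cost tends to $0$.
\item If $x_j(0)\to0$ and the costs tend to $0$, then $x_j\to0$ uniformly. Indeed, $|x_j(t_j)|\ge\varepsilon$ would force $t_j\to\infty$ by Gronwall's inequality, and we could shift by $t_j$.
\end{enumerate}

For an initial state near $0$, take a minimizing sequence. After extraction, the controls converge weakly in $L^2$ and the states converge locally uniformly. The limit is a process because (\ref{eq:sys}) is affine in $u$. Its cost is at most $V_\delta$ by lower semicontinuity, and it is admissible by (a). By (b) and (\ref{eq:quad}), all optimal processes starting near $0$ stay near $0$. Thus the problem is stably solvable.

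\subsection{Costates of optimal processes}\label{sec:costate}
Condition (I) is not assumed here. Let $(x^*,u^*)$ be optimal, with $|x^*|\le\varepsilon_0$ and $\|u^*\|_{L^2}\le1$, where $\varepsilon_0<\delta/2$ is small. Perturb it by
\[
x=x^*+e,\qquad u=u^*+Ke+\tau v,
\]
with $v$ bounded and compactly supported. Then
\[
\dot e=\big(A+BK+O(\varepsilon_0+|e|+|u^*|)\big)e+\tau g(x)v.
\]
Since $\int_s^t|u^*|\le\sqrt{t-s}$, the error decays exponentially for small $e(0)$ and $\tau$, so the perturbed process is admissible. The transition matrix $\Psi(t,s)$ of $D_x(f+gu^*)+gK$ along $x^*$ also decays exponentially, with constants independent of the process. Hence
\begin{equation}
p(t)=\int_t^\infty\Psi(s,t)^\top\big(\nabla\ell(x^*)+K^\top u^*\big)(s)\,ds\label{eq:costate}
\end{equation}
is uniformly bounded. The cost changes by
\[
p(0)\cdot e(0)+\tau\!\int_0^\infty\!(u^*+g^\top p)\cdot v\,dt+O(|e(0)|^2+\tau^2).
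\]
Optimality gives $u^*=-g^\top p$. When (\ref{eq:costate}) is differentiated, the terms containing $K$ therefore cancel, and $(x^*,p)$ solves (\ref{eq:ham}). Taking $\tau=0$ gives, uniformly in the process and for small $e$,
\begin{equation}
V_\delta(x^*(0)+e)\le V_\delta(x^*(0))+p(0)\cdot e+C|e|^2.\label{eq:super}
\end{equation}

If the problem is stably solvable, (\ref{eq:super}) applies at every state near $0$, so $V_\delta$ is Lipschitz there. At a point of differentiability it forces $p(0)=\nabla V_\delta$, which determines the process.

\subsection{Proof of necessity}
We adapt an idea from Aubry--Mather theory: a minimizer cannot branch off a recurrent orbit of zero cost \cite{Mane}. Suppose the problem is stably solvable for some $\delta$ and (I) fails. Choose a silent motion $\gamma\ne0$ so close to $0$ that \S~\ref{sec:costate} applies on its closure.

Suppose first that both limit sets of $\gamma$ contain $0$. Then $V_\delta=0$ on $\gamma$ by (\ref{eq:quad}), so the only possible optimal control there is $u=0$. There are times $t_j\to-\infty$ with $\gamma(t_j)\to0$, and the free motion from each of these states passes through $\gamma(0)\ne0$. This contradicts stable solvability.

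Otherwise, one limit set contains a compact minimal set $\mathcal M$ with $0\notin\mathcal M$. On $\mathcal M$ we have $\ell=0$ and $\nabla\ell=0$. The continuous function $V_\delta$ is nondecreasing along the dense orbits of $\mathcal M$, so it is constant on $\mathcal M$.

Take $x_0\in\mathcal M$ and an optimal process from $x_0$ as in \S~\ref{sec:costate}. Preceding it by any finite piece of the past orbit of $x_0$ gives another optimal process. The costate (\ref{eq:costate}) depends only on the future. We thus obtain a solution $(x^*,p)$ of (\ref{eq:ham}) on $\R$ with $g^\top p=0$ for $t\le0$. Consequently $p(0)\in\mathcal N(x_0)$, where
\[
\mathcal N(x)=\{p_0: g(\phi_tx)^\top D\phi_t(x)^{-\top}p_0=0\ \ \forall t\le0\}.
\]

For $t\le0$, the map $D\phi_t(x)^{-\top}$ injects $\mathcal N(x)$ into $\mathcal N(\phi_tx)$. Also, $\dim\mathcal N$ is upper semicontinuous, and backward orbits are dense in $\mathcal M$. Hence the dimension is constant and these injections are onto. It follows that $\tilde p(t)=D\phi_t(x_0)^{-\top}p(0)$ lies in $\mathcal N(\phi_tx_0)$ for $t>0$ as well. So $(\phi_tx_0,\tilde p(t))$ solves (\ref{eq:ham}) for all $t$. By uniqueness $x^*$ stays in $\mathcal M$, contradicting $x^*(t)\to0$. This settles Problem~\ref{pb:1}.

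\begin{theorem}\label{thm:exist}
Let the data be smooth, $\ell\ge0$, and $(A,B)$ stabilizable. The following are equivalent.
\begin{enumerate}[(i)]
\item The problem is stably solvable for some $\delta$.
\item It is stably solvable for all small $\delta$.
\item Condition (I) holds.
\end{enumerate}
In that case, for small $\delta$ and near $0$, the function $V_\delta$ is Lipschitz and the optimal control is unique wherever $V_\delta$ is differentiable.
\end{theorem}

\section{Solution of the HJBE with one critical mode}
We now impose Assumption C and allow $\ell$ to have either sign.

\subsection{Reduction of the quadratic part}
Replacing $p$ by $Px+p$ turns the quadratic part of $H$ into $p\cdot A_Px-\frac12p^\top BB^\top p$. Choose coordinates $x=(q,y)\in\R^d\times\R^{n-d}$, with conjugate momenta $(\xi,\eta)$, such that $A_P=\operatorname{diag}(A_c,A_s)$ and $A_s$ is Hurwitz. For $d=1$ we have $A_c=0$. For $d=2$ we identify $\R^2$ with $\C$ and take $A_c=i\omega$; a dot still denotes the real inner product. The $q$-block $B_c$ of $B$ is nonzero by stabilizability.

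The symplectic substitution $x\mapsto x+Yp$, with $Y$ symmetric, subtracts $A_PY+YA_P^\top$ from $BB^\top$. Every symmetric matrix whose $q$-block has trace zero can be written in this form. We may therefore replace $BB^\top$ by a positive multiple of $\operatorname{diag}(I_d,0)$. After a scaling, the quadratic part is
\begin{equation}
\xi\cdot A_cq-\tfrac12|\xi|^2+\eta\cdot A_sy.\label{eq:H2}
\end{equation}
The original subspace $\{p=Px\}$ has become $\{\xi=0,\ \eta=0\}$.

\subsection{Normal form and the critical potential}\label{sec:nf}
Write $z=(q,y,\xi,\eta)$ and apply the formal normalization in Appendix~\ref{app:nf}. A monomial containing $y$ but not $\eta$, or conversely, has a weight with nonzero real part, so it is removed. We obtain
\begin{equation}
H=H_c(q,\xi)+\eta\cdot(A_s+O(|z|))y,\label{eq:nf}
\end{equation}
where, with $\Theta=\xi\cdot iq$,
\[
H_c=\begin{cases}-\frac12\xi^2+W(q),&d=1,\\[2pt]
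\omega\Theta-\frac12|\xi|^2+W(|q|^2,\Theta),&d=2.\end{cases}
\]
In both cases $W$ has order at least three in $(q,\xi)$. We call
\[
w(q)=H_c(q,0)
\]
the \emph{critical potential}. Each coefficient of $w$ is computed by linear algebra from finitely many Taylor coefficients of the data. For $d=2$ we also put $\Omega(\rho)=\omega+\partial_\Theta W(\rho,0)$.

For each $N$ there is an analytic symplectic chart in which $H=H^N+O(|z|^{N+1})$, where $H^N$ is (\ref{eq:nf}) truncated at degree $N$. We call it the chart of order $N$. In that chart, $\Omega$ denotes the corresponding truncation.

\subsection{Storage functions and unbounded cost}
Suppose $w$ has a nonzero leading term $w_\nu$ of degree $\nu\ge3$, and use the chart of order $\nu$. The Lagrangian manifold $\{\xi=0,\ \eta=0\}$ is the graph of $\nabla U_0$ for an analytic function $U_0(x)$. Through this graph, $(q,y)$ become coordinates on the state space.

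On this manifold, $X_H$ differs by $O(|x|^{\nu-1})$ from the tangent field
\[
T_0:\quad \dot q=i\Omega(|q|^2)q,\quad \dot y=(A_s+O(|x|))y,
\]
where $\dot q=0$ if $d=1$. The field $F=f-gg^\top\nabla U_0$ is the projection of $X_H$. Therefore
\begin{equation}
\begin{aligned}
F&=T_0+O(|x|^{\nu-1}),\\
\ell_0&:=H(x,\nabla U_0)=w_\nu(q)+O(|x|^{\nu+1}).
\end{aligned}\label{eq:approx}
\end{equation}
Set $u=-g^\top\nabla U_0+v$. Then $\dot x=F+gv$, and by (\ref{eq:square}) the running cost is $\ell_0+\frac12|v|^2$, up to bounded boundary terms.

Suppose $w_\nu$ takes negative values. For each small $r$, the field $T_0$ has a periodic or constant orbit $\gamma$ with $|q|=r$, $y=0$ and $w_\nu=-cr^\nu$, where $c>0$ is fixed. Choose $K'$ with $A_P+BK'$ Hurwitz, and apply $v=K'e$ with $e=x-\gamma$. Then
\[
\dot e=\big(A_P+BK'+O(r+|e|)\big)e+O(r^{\nu-1}).
\]
From any state near $0$, the process stays in the ball and eventually satisfies $e=O(r^{\nu-1})$. Its running cost is then
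\[
-cr^\nu+O(r^{\nu+1})+O(r^{2\nu-2})\le-\tfrac c2r^\nu.
\]
After an arbitrarily long time we can switch to $v=K'x$ at bounded cost. Hence $V_\delta=-\infty$.

Suppose instead that $w_\nu=a|q|^{2k}$ with $a>0$, so that $k\ge2$. Let $A_s^\top\Pi+\Pi A_s=-I$ and $U_1=-\varepsilon y^\top\Pi y$. For small fixed $\varepsilon$, (\ref{eq:approx}) gives, near $0$,
\begin{align*}
H(x,\nabla U_0&+\nabla U_1)=\ell_0+\nabla U_1\cdot F-\tfrac12|g^\top\nabla U_1|^2\\
&\ge a|q|^{2k}+\tfrac\varepsilon2|y|^2-C|y||x|^{2k-1}-C|x|^{2k+1}\\
&\ge c|x|^{2k}.
\end{align*}
The last step uses Young's inequality and $4k-2>2k$. Replacing $U_0+U_1$ by its Taylor polynomial of degree $2k$ changes the left side by $O(|x|^{2k+1})$. We have proved the following.

\begin{proposition}\label{prop:storage}
If the leading term of $w$ takes negative values, then $V_\delta=-\infty$ near $0$ for every $\delta$, and there is no storage function. If it is $a|q|^{2k}$ with $a>0$, there is a polynomial storage function of degree at most $2k$.
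\end{proposition}

\subsection{From invariant manifolds to solutions}\label{sec:graph}
In the next two subsections we construct a locally invariant manifold $\Lambda$ of (\ref{eq:ham}) with the following properties.
\begin{enumerate}[(L1)]
\item It has a $C^{1,1}$ parametrization by $(q,y)$ and is tangent at $0$ to $\{p=Px\}$.
\item The flow on it is $\dot q=F_0(q)$, $\dot y=\mathcal A(q,y)y$. Here $F_0$ and $\mathcal A$ are $C^1$, $DF_0(0)=A_c$, $\mathcal A(0)=A_s$, and $|q|$ is nonincreasing.
\item $H=0$ on $\Lambda_c=\{y=0\}$.
\end{enumerate}

Near $0$ we then have $|y(t)|\le Ce^{-\beta t}$ for some $\beta>0$, so conservation of $H$ gives $H=0$ on $\Lambda$. The symplectic form $\varpi$ vanishes on $\Lambda_c$. This is trivial for $d=1$. For $d=2$ it holds because $X_H$ is tangent to $\Lambda_c$, is nonzero off the origin, and satisfies $\varpi(X_H,\cdot)=dH$.

Let two tangent vectors $v,v'$ of $\Lambda$ evolve under the flow. Since $A_c$ has imaginary spectrum, (L2) gives $|v_q|\le Ce^{\beta t/4}$ and $|v_y|\le Ce^{-3\beta t/4}$ in a small neighborhood, and likewise for $v'$. Therefore
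\[
|\varpi(v,v')|\le C\big(|y||v||v'|+|v_y||v'|+|v||v'_y|\big)\to0.
\]
The left side is constant in time, so $\Lambda$ is Lagrangian. It is thus the graph of $\nabla U$, where $U(0)=0$, $D^2U(0)=P$, and $U$ solves the HJBE. For small $\delta$, (\ref{eq:square}) gives
\begin{equation}
J=U(x(0))+\tfrac12\int_0^\infty|u+g^\top\nabla U|^2dt\label{eq:verify}
\end{equation}
for every admissible process. The closed loop under $u=-g^\top\nabla U$ is the system in (L2).

\subsection{Positive potential: a parabolic stable manifold}\label{sec:pos}
Let the leading term of $w$ be $a|q|^{2k}$ with $a>0$. Fix an integer $s\ge k$ and set
\[
\kappa=6k+1,\qquad M=\kappa+ks+2,\qquad N=2M.
\]
In the chart of order $N$, the subspace $\{y=0,\ \eta=0\}$ is invariant for $H^N$. By Appendix~\ref{app:cm}, a center-stable manifold has $C^{N+1}$ coordinates $(z_c,y)$, $z_c=(q,\xi)$, in which
\begin{equation}
\dot z_c=X_0(z_c)+E(z_c),\qquad\dot y=\mathcal A(z_c,y)y.\label{eq:reduced}
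\end{equation}
Here $X_0$ is the Hamiltonian field of $H_c^N$, and $D^jE=O(|z_c|^{N-j})$ for $j\le N$.

\subsubsection{The truncated system}
Write $H_c^N(q,0)=a|q|^{2k}\sigma(q)^2$, with $\sigma$ analytic and $\sigma(0)=1$. Put
\[
\chi(q)=\sqrt{2a}\,\sigma(q)|q|^{k-1}q,\qquad\iota(q)=(q,\chi(q)).
\]
The field $\chi$ is a gradient, and $H_c^N\circ\iota=0$. Its graph is therefore invariant under $X_0$. In polar coordinates, the induced field $F_0$ is
\begin{equation}
\dot r=-b(r):=-\sqrt{2a}\,\sigma r^k,\qquad\dot\theta=\Omega(r^2).\label{eq:polar}
\end{equation}
For $d=1$, omit $\theta$ and treat the two half-lines separately.

Let $\psi_t$ be the flow of $F_0$, and write $r=|q|$ and $r_t=|\psi_tq|$. Integrating (\ref{eq:polar}) gives
\begin{equation}
t\le Cr_t^{1-k},\qquad\int_0^\infty r_t^\mu\,dt\le Cr^{\mu-k+1}\quad(\mu\ge k).\label{eq:int}
\end{equation}
Moreover, $\partial r_t/\partial r=b(r_t)/b(r)\le1$ and $|\partial\theta_t/\partial r|\le Ct$. Hence $\|D\psi_t\|\le Cr_t^{-k}$ and $\det D\psi_t\ge cr_t^{k+1}$, so that $\|(D\psi_t)^{-1}\|\le Cr_t^{-2k-1}$.

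Let $\Phi_t(q)$ be the linearized flow of $X_0$ along $\iota(\psi_tq)$. The bounded change of variables $(v_q,v_\xi)\mapsto(v_q,v_\xi-D\chi\,v_q)$ makes the variational equation block triangular. Its diagonal blocks are $DF_0$ and $-DF_0^\top$, and its off-diagonal block is bounded. Variation of constants gives $\|\Phi_t\|\le Cr_t^{-\kappa}$. Since $\Phi_t$ is symplectic, also
\begin{equation}
\|\Phi_t(q)^{-1}\|\le Cr_t^{-\kappa}.\label{eq:Phi}
\end{equation}
The exponent $\kappa$ does not depend on $N$. This is what allows us to remove the remainder $E$.

\subsubsection{Removal of the remainder}
We seek $\zeta(q)$ such that $\iota+\zeta$ maps orbits of $F_0$ to orbits of $X_0+E$. The equation is
\begin{gather*}
D\zeta\,F_0-DX_0(\iota)\zeta=\mathcal R(\zeta),\\
\mathcal R(\zeta)=X_0(\iota+\zeta)-X_0(\iota)-DX_0(\iota)\zeta+E(\iota+\zeta).
\end{gather*}
A right inverse of the operator on the left is
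\[
(\mathcal Lh)(q)=-\int_0^\infty\Phi_t(q)^{-1}h(\psi_tq)\,dt.
\]

Let $\mathcal D$ range over products of at most $s$ of the commuting derivations $F_0$ and $\partial_\theta$. Let $\mathcal X_\mu$ be the Banach space of $C^s$ maps on $0<r\le r_0$ with finite norm $\max_{\mathcal D}\sup r^{-\mu}|\mathcal Dh|$. These derivations commute with composition by $\psi_t$, and $\mathcal D\iota=O(r)$.

The derivative of $\Phi_t^{-1}$ along $F_0$ is
\[
DX_0(\iota)\,\Phi_t^{-1}-\Phi_t^{-1}DX_0(\iota\circ\psi_t).
\]
By rotational symmetry, its $\theta$-derivative is a commutator with a constant matrix. So every $\mathcal D\Phi_t^{-1}$ obeys (\ref{eq:Phi}). By (\ref{eq:int}), $\mathcal L$ maps $\mathcal X_{2M}$ to $\mathcal X_M$ with norm at most $Cr_0^{M-\kappa-k+1}$.

By Taylor's formula and $N=2M$, the map $\mathcal R$ is bounded and Lipschitz from the unit ball of $\mathcal X_M$ to $\mathcal X_{2M}$, uniformly for small $r_0$. Thus $\mathcal L\mathcal R$ is a contraction of that ball when $r_0$ is small. Let $\zeta$ be its fixed point.

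Each Cartesian derivative is a combination of $F_0$ and $\partial_\theta$ whose coefficients are $r^{-k}$ times smooth functions of $(r,\theta)$. Hence $D^j\zeta=O(r^{M-kj})$ for $j\le s$. So $\zeta$ extends to a $C^s$ map whose $s$-jet vanishes at $0$.

\subsubsection{Optimality and regularity}
Define $\Lambda$ by $(q,y)\mapsto(\iota(q)+\zeta(q),y)$ in the coordinates of (\ref{eq:reduced}). The origin is asymptotically stable on $\Lambda$, so (L1)--(L3) hold. By (\ref{eq:verify}), $V_\delta=U$ near $0$, and $u=-g^\top\nabla U$ is the unique optimal control. By (\ref{eq:polar}), $|x(t)|$ is comparable to $t^{-1/(k-1)}$ for large $t$, unless $q(0)=0$.

If $k$ is odd, $\chi$ is analytic and $\Lambda$ is $C^s$. The germ of $U$ is that of $V_\delta$ for all small $\delta$, so it does not depend on $s$. Fix one of the manifolds $\Lambda$. The Hamiltonian flow carries each of its points into arbitrarily small neighborhoods of $0$, where $\Lambda$ has arbitrarily many derivatives. Hence $\Lambda$ and $U$ are $C^\infty$ on a fixed neighborhood.

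If $k$ is even, $\chi$ is $C^{k-1,1}$, so $U$ is $C^{k,1}$. Suppose $U$ were $C^{k+1}$ near $0$. Within the center-stable manifold, $\Lambda$ meets $\{y=0\}$ transversally, so $\Lambda_c$ would be a $C^k$ graph over $q$. That graph is
\[
\xi=\sqrt{2a}\,|q|^{k-1}q+O(|q|^{k+1}).
\]
Its leading term is not a polynomial, which contradicts Taylor's theorem.

\subsection{Vanishing potential: convergence and nonexistence}\label{sec:zero}
Let $w=0$. In the formal coordinates of (\ref{eq:nf}), the $q$-space is then invariant and lies in $\{H=0\}$. In the linear coordinates of (\ref{eq:H2}), it has a formal parametrization $\hat Z(\alpha)=(\alpha,0,0,0)+\cdots$. The flow on it is $\dot\alpha=0$ if $d=1$, and $\dot\alpha=i\Omega(|\alpha|^2)\alpha$ if $d=2$.

We show that this formal manifold converges. The corresponding fact for center manifolds at a \emph{simple} imaginary pair is classical \cite{Aulbach}. Here the eigenvalues are double.

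\subsubsection{The family of zero-cost orbits}
Let $d=2$. For a $2\pi$-periodic function $z(\theta)$, write $[q]=\frac1{2\pi}\int_0^{2\pi} e^{-i\theta}q\,d\theta$, and define $[\xi]$ similarly. Consider
\begin{equation}
\lambda z'=X_H(z)+(0,0,\mu e^{i\theta},0),\qquad[q]=\alpha.\label{eq:LS}
\end{equation}
The unknowns are $z\in C^1$ and $\mu\in\C$. The parameters $(\alpha,\lambda)\in\C\times\R$ are near $(0,\omega)$.

The linearization at $z=0$, $\lambda=\omega$ is invertible. Indeed, the $(y,\eta)$-equations are hyperbolic. The $\xi$-equation determines $\mu$, and determines $\xi$ up to $[\xi]$. The $q$-equation then determines $[\xi]$, and determines $q$ up to $[q]$, which is prescribed.

The implicit function theorem gives a unique small solution, real analytic in $(\alpha,\lambda)$. Invariance under shifts of $\theta$ implies $\mu=\alpha\,\Delta(|\alpha|^2,\lambda)$ with $\Delta$ analytic. To first order in $\alpha$ we have $q=\alpha e^{i\theta}$ and $\xi=-i(\lambda-\omega)q$, so
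\[
\Delta(0,\lambda)=(\lambda-\omega)^2.
\]

The formal loop $\hat Z(e^{i\theta}\alpha)$ has $[q]=\alpha(1+O(|\alpha|^2))$. After a formal change of $\alpha$ commuting with rotations, it solves (\ref{eq:LS}) with $\mu=0$ and $\lambda=\Omega(|\alpha|^2)$. Formal solutions of (\ref{eq:LS}) are unique too. Therefore
\[
\Delta(\rho,\Omega(\rho))=0.
\]
By the Weierstrass preparation theorem, $\Omega$ is a root of a monic quadratic polynomial with convergent coefficients. A formal series whose square converges is itself convergent. Hence $\Omega$ converges, and $\hat Z$ converges to an analytic map $Z$ with $H\circ Z=0$.

For $d=1$, solve $X_H(z)+(0,0,\mu,0)=0$ and $q=\alpha$ for $(z,\mu)$. The linearization is again invertible. The formal curve of equilibria, parametrized by $q$, is thus the Taylor series of the analytic solution, and it converges.

\subsubsection{The stable leaves}
We look for solutions that approach the orbit through $Z(\alpha)$ exponentially. Rescale time by $c(\alpha)=\omega/\Omega(|\alpha|^2)$, with $c=1$ if $d=1$. The difference $e$ between the two solutions must satisfy
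\[
e'=c(\alpha)\big[X_H(Z_\tau+e)-X_H(Z_\tau)\big],
\]
where $Z_\tau=Z(\exp(\tau A_c)\alpha)$. Prescribe the $y$-component of $e(0)$, and call it $y$.

Work with functions on $[0,\infty)$ that are $O(\exp(-\beta\tau))$, where $\beta>0$ is smaller than the decay rate of $A_s$. Since $\exp(\tau A_c)$ is bounded, the equation is analytic in $(e,\alpha,y)$ in the weighted spaces. Its linearization at $0$ is invertible: integrate the stable component from $0$ and the other components from $+\infty$. We obtain a unique small solution $e(\tau;\alpha,y)$, analytic in $(\alpha,y)$ and zero for $y=0$.

The manifold $\Lambda=\{Z(\alpha)+e(0;\alpha,y)\}$ is analytic, and it is locally invariant by uniqueness. It satisfies (L1)--(L3), with $\alpha$ in place of $q$ and with $|\alpha|$ conserved. So \S~\ref{sec:graph} yields an analytic solution $U$ of the HJBE.

\subsubsection{The infimum}
Use $(\alpha,y)$ as state coordinates and put $I=\frac12|\alpha|^2$. We add weak damping as in \cite{JQ}:
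\[
u=-g^\top\nabla U+v,\qquad v=-\varepsilon g^\top\nabla I,\quad0<\varepsilon\le1.
\]
Then $\dot I=-\varepsilon|g^\top\nabla I|^2$, so $\int_0^\infty|v|^2dt\le\varepsilon I(x(0))$. Since $v=O(|\alpha|)$ and $A_s$ is Hurwitz, we also have $|x(t)|\le C|x(0)|$.

By LaSalle's principle, $v=0$ on the limit set. This set is therefore invariant for (L2), and it consists of circles (points, if $d=1$) in $\{y=0\}$. There $g^\top\nabla I=B_c^\top\alpha+O(|\alpha|^2)$. As $B_c\ne0$, this vanishes along a whole small orbit only if $\alpha=0$. So the process is admissible.

Letting $\varepsilon\to0$ in (\ref{eq:verify}) gives $V_\delta=U$ near $0$. An optimal control must have $v=0$, and that control is admissible only if $\alpha(0)=0$.

\subsection{The classification}
Proposition~\ref{prop:storage} and \S\S~\ref{sec:pos}--\ref{sec:zero} together solve Problem~\ref{pb:2}.

\begin{theorem}\label{thm:main}
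Let $(A,B)$ be stabilizable and let Assumption C hold. For all small $\delta$, exactly one of the following holds on a neighborhood of $0$, which may depend on $\delta$.
\begin{enumerate}[(a)]
\item The leading term of $w$ is $a|q|^{2k}$ with $a>0$ and $k\ge2$. Every state has a unique optimal control, given by the asymptotically stabilizing feedback $u=-g^\top\nabla V_\delta$. The function $V_\delta$ is $C^\infty$ if $k$ is odd. It is $C^{k,1}$ but not $C^{k+1}$ if $k$ is even. Off a submanifold of codimension $d$, optimal trajectories decay at the exact rate $t^{-1/(k-1)}$. There is a polynomial storage function of degree at most $2k$.
\item $w=0$. The function $V_\delta$ is analytic, and $-V_\delta$ is a storage function. An optimal control exists precisely for the states on an analytic submanifold of codimension $d$.
\item The leading term of $w$ takes negative values. Then $V_\delta=-\infty$, and no storage function exists.
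\end{enumerate}
In cases (a) and (b), $V_\delta$ solves the HJBE, $D^2V_\delta(0)=P$, and the germ of $V_\delta$ does not depend on $\delta$.
\end{theorem}

The conclusions determine both the case and the integer $k$. These are therefore independent of the choices made in the normalization.

\section{Consequences and counterexamples}
\subsection{Minimum-energy control and the center problem}
Let the data be analytic and $\ell=0$. Suppose the only eigenvalues of $A$ on the imaginary axis are a simple pair $\pm i\omega$. Unstable eigenvalues are allowed. Assumption C holds by Appendix~\ref{app:ric}.

The formal center manifold of $f$, placed in the invariant set $\{p=0\}$, is an isotropic invariant surface in $\{H=0\}$. It is tangent to the eigenspace of $\pm i\omega$, which is the $q$-plane. In the coordinates of (\ref{eq:nf}) its $(y,\eta)$-components vanish, because their lowest-order terms would be periodic solutions of a hyperbolic linear system. So it is a graph $\xi=\nabla\hat V(q)$ with $\hat V=O(|q|^3)$, and
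\[
\omega\,\partial_\theta\hat V=\tfrac12|\nabla\hat V|^2-W(|q|^2,\partial_\theta\hat V).
\]

If $\hat V$ is rotation invariant below degree $j$, then the right side is rotation invariant in degree $j$. The left side has zero angular mean, so both sides vanish in that degree. By induction, $\hat V$ is a series in $r^2$.

The drift on its center manifold is thus in Poincar\'e normal form, with $\dot r=-\hat V'(r)$, and
\[
w=\tfrac12\hat V'(r)^2.
\]
That is, the critical potential is half the square of the radial drift. The radial drift is an odd series whose coefficients are the Lyapunov coefficients. Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:center}
Consider an analytic minimum-energy problem with $(A,B)$ stabilizable and with a simple pair $\pm i\omega$ as the only imaginary eigenvalues of $A$. If some Lyapunov coefficient of $f$ is nonzero, of either sign, then the local value function is $C^\infty$ and every state near $0$ has a unique optimal control. If all of them vanish, so that $f$ has a center, then the value function is analytic and is attained only on a submanifold of codimension two.
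\end{corollary}

\begin{remark}
At its hanging position, the pendulum of \cite{Sak24} is a center, so $w=0$. This explains why the normal form computed there contains $\Theta r^2$ but no term in $r^4$. No pure power of $r$ appears at any order.
\end{remark}

\subsection{Storage functions at the critical gain}
Let $A$ be Hurwitz, and let $h(x)$ be an output with $h(0)=0$. Put
\[
G(s)=Dh(0)(sI-A)^{-1}B,\qquad\gamma=\|G\|_\infty>0,
\]
and take $\ell=-|h|^2/(2\gamma^2)$. For every gain bound larger than $\gamma$, the hyperbolic theory supplies a smooth local storage function \cite{vdS}. At $\gamma$ itself it does not apply.

Say that $G$ has a \emph{single nondegenerate peak} if the real zeros of $\det(\gamma^2I-G(i\omega)^*G(i\omega))$ consist of one double zero at $0$ or one pair of double zeros. For analytic data, Assumption C then holds by Appendix~\ref{app:ric}. A local gain bound $\gamma$ gives $V_\delta(0)\ge0$, which excludes case (c). Finally, a continuous storage function with $S(0)=0$ is nonnegative near $0$, since it is nonincreasing along the free motions, which tend to $0$. We obtain the following, whose converse direction is immediate.

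\begin{corollary}
Let $f,g,h$ be analytic, let $A$ be Hurwitz, and let $G$ have a single nondegenerate peak. The inequality
\[
\int_0^T|h(x)|^2dt\le\|G\|_\infty^2\int_0^T|u|^2dt
\]
holds for all processes that start at $0$ and stay in some fixed neighborhood if and only if there is a nonnegative analytic storage function vanishing at $0$.
\end{corollary}

\subsection{Sharpness}
\subsubsection{Divergence of the power series}
In case (a), $C^\infty$ cannot be improved to analytic. Take $\ell=0$ and
\[
\dot q=(i-|q|^2)q+u_1,\qquad\dot y=y-|q|^2+u_2,
\]
with $q,u_1\in\C$ and $y,u_2\in\R$. By Corollary~\ref{cor:center}, $V_\delta$ is $C^\infty$. By (\ref{eq:are}), $\partial_y^2V_\delta(0)=2$. With $\rho=|q|^2$, the surface
\[
y=\int_0^\infty\frac{\rho\,e^{-t}}{1+2\rho t}\,dt\sim\sum_{j\ge0}(-2)^jj!\,\rho^{j+1}
\]
consists of free motions tending to $0$. Since $V_\delta\ge0$, both $V_\delta$ and $\partial_yV_\delta$ vanish on it. If the Taylor series of $V_\delta$ converged, the implicit function theorem would make the displayed series converge, which it does not.

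\subsubsection{Two critical modes}
Take $\dot z_j=i\omega_jz_j+u_j$ with $z_j,u_j\in\C$ for $j=1,2$, and
\[
\ell=\tfrac12\big(|z_1|^4+8|z_1|^2|z_2|^2+|z_2|^4\big).
\]
Theorem~\ref{thm:exist} applies. We claim that $V_\delta$ is not differentiable at any small $z\ne0$ with $|z_1|=|z_2|$.

Using rotating frames, we may assume $\omega_j=0$ and $z_1=z_2>0$. At a point of differentiability the optimal process is unique. It is then invariant under complex conjugation and under exchange of the coordinates, so it lies on the real diagonal.

The least cost of traversing a path is its length in the metric $\sqrt{2\ell}\,|dz|$. In the real plane, with angle $\varphi$ measured from the diagonal, $2\ell=r^4(1+\frac32\cos^22\varphi)$. The second variation of length along the diagonal is a positive multiple of
\[
\int_0^{|z|}\Big(r^4\varphi'(r)^2-\tfrac{12}5r^2\varphi(r)^2\Big)dr.
\]
As in the instability test for minimal cones \cite{Simons}, substitute $\varphi=r^{-3/2}\psi(\log r)$, with $\psi$ compactly supported in $(-\infty,\log|z|)$. The integral becomes $\int(\psi'^2-\frac3{20}\psi^2)$, which is negative for slowly varying $\psi$. So the diagonal is not optimal, and the claim follows.

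\section{Conclusions}
For nonnegative costs and a stabilizable linearization, the only local obstruction to stabilizing optimal control is the presence of arbitrarily small silent motions. For analytic problems with one critical mode, the critical potential decides finiteness, attainment and smoothness of the value, and the existence of storage functions. The stable manifold method remains valid whenever this potential has a positive leading term, with algebraic decay in place of exponential decay. The periodic family observed in \cite{Sak24} belongs to the case in which the potential vanishes identically.

All results here are local. With several critical modes, the existence criterion still holds but differentiability can fail. The structure of the singular set in that case remains open.

\appendices
\section{Hamiltonian normal forms}\label{app:nf}
We use the following standard facts \cite{MO,Sok}. A Hamiltonian with a critical point at $0$ can be made to commute with the semisimple part of its quadratic part, by a formal symplectic transformation tangent to the identity. If the quadratic part is $-\frac12\xi^2$ on $\R^2$, the higher terms can be made functions of $q$. If it is $\omega\Theta-\frac12|\xi|^2$ on $\R^4$, they can be made functions of $|q|^2$ and $\Theta$. Every finite jet of a formal symplectic transformation is the jet of an analytic one, obtained by truncating a generating function.

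\section{Reduction to the center manifold}\label{app:cm}
See \cite[Ch.~5]{SSTC}. For every finite $s$, an equilibrium of a smooth vector field has a local center-stable manifold of class $C^s$. This manifold carries $C^s$ coordinates $(z_c,y)$, tangent to the linear center and stable coordinates, in which
\[
\dot z_c=X_c(z_c),\qquad\dot y=\mathcal A(z_c,y)y.
\]
Here $X_c$ and $\mathcal A$ are $C^s$, and $\mathcal A(0)$ is the stable block. The set $\{y=0\}$ is a center manifold, parametrized by the original center coordinates. If a graph over those coordinates is tangent to them and satisfies the invariance equation up to $O(|z_c|^N)$, with $N\le s$, then it agrees with the center manifold up to $O(|z_c|^N)$.

\section{Facts on Riccati equations}\label{app:ric}
See \cite{LR} and \cite[Ch.~13]{ZDG}. Equation (\ref{eq:are}) has a symmetric solution with the spectrum of $A_P$ in the closed left half-plane in each of the following cases:
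\begin{enumerate}[(i)]
\item $(A,B)$ is stabilizable and $Q\ge0$;
\item $A$ is Hurwitz and $Q=-\gamma^{-2}Dh(0)^\top Dh(0)$, with $\gamma\ge\|G\|_\infty$.
\end{enumerate}
Computing the characteristic polynomial of the Hamiltonian matrix in two ways gives, for real $\omega$,
\[
|\det(i\omega-A_P)|^2=|\det(i\omega-A)|^2D(\omega).
\]
Here $D=1$ if $Q=0$, and $D=\det(I-\gamma^{-2}G(i\omega)^*G(i\omega))$ in case (ii).

\begin{thebibliography}{99}
\bibitem{Albrekht} E. G. Al'brekht, ``On the optimal stabilization of nonlinear systems,'' \emph{J. Appl. Math. Mech.}, vol.~25, 1961.
\bibitem{Lukes} D. L. Lukes, ``Optimal regulation of nonlinear dynamical systems,'' \emph{SIAM J. Control}, vol.~7, 1969.
\bibitem{vdS} A. J. van der Schaft, ``$L_2$-gain analysis of nonlinear systems and nonlinear state feedback $H_\infty$ control,'' \emph{IEEE Trans. Automat. Control}, vol.~37, 1992.
\bibitem{SvdS} N. Sakamoto and A. J. van der Schaft, ``Analytical approximation methods for the stabilizing solution of the Hamilton--Jacobi equation,'' \emph{IEEE Trans. Automat. Control}, vol.~53, 2008.
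\bibitem{Willems71} J. C. Willems, ``Least squares stationary optimal control and the algebraic Riccati equation,'' \emph{IEEE Trans. Automat. Control}, vol.~16, 1971.
\bibitem{LR} P. Lancaster and L. Rodman, \emph{Algebraic Riccati Equations}. Oxford Univ. Press, 1995.
\bibitem{PZ} E. Priola and J. Zabczyk, ``Null controllability with vanishing energy,'' \emph{SIAM J. Control Optim.}, vol.~42, 2003.
\bibitem{Trouble} ``The trouble with imaginary eigenvalues. Optimal control, controllability, frequency response,'' arXiv:2003.04374.
\bibitem{Krener} A. J. Krener, ``The local solvability of a Hamilton--Jacobi--Bellman PDE around a nonhyperbolic critical point,'' \emph{SIAM J. Control Optim.}, vol.~39, 2001.
\bibitem{Sak23} N. Sakamoto, ``When does stabilizability imply the existence of infinite horizon optimal control in nonlinear systems?'' \emph{Automatica}, vol.~147, 2023.
\bibitem{Sak24} N. Sakamoto, ``Maximally degenerate Floquet structure and possible nonexistence of optimal control in a pendulum swing-up problem,'' arXiv:2403.16156.
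\bibitem{RS} L. Rosier and E. D. Sontag, ``Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control,'' \emph{Systems Control Lett.}, vol.~41, 2000.
\bibitem{Sok} A. G. Sokol'skii, ``On the stability of an autonomous Hamiltonian system with two degrees of freedom in the case of equal frequencies,'' \emph{J. Appl. Math. Mech.}, vol.~38, 1974.
\bibitem{LM} L. M. Lerman and A. P. Markova, ``On stability at the Hamiltonian Hopf bifurcation,'' \emph{Regul. Chaotic Dyn.}, vol.~14, 2009.
\bibitem{Gaivao} J. P. Gaiv\~ao, ``Analytic invariants for the $1{:}{-1}$ resonance,'' \emph{Ann. Inst. Fourier}, vol.~63, 2013.
\bibitem{BFLM} I. Baldom\'a, E. Fontich, R. de la Llave, and P. Mart\'in, ``The parameterization method for one-dimensional invariant manifolds of higher dimensional parabolic fixed points,'' \emph{Discrete Contin. Dyn. Syst.}, vol.~17, 2007.
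\bibitem{vdM} J.-C. van der Meer, \emph{The Hamiltonian Hopf Bifurcation}, Lecture Notes in Math. 1160. Springer, 1985.
\bibitem{GT} R. Graham and T. T\'el, ``Nonequilibrium potentials for local codimension-2 bifurcations of dissipative flows,'' \emph{Phys. Rev. A}, vol.~35, 1987.
\bibitem{Willems72} J. C. Willems, ``Dissipative dynamical systems, Part I,'' \emph{Arch. Rational Mech. Anal.}, vol.~45, 1972.
\bibitem{Mane} R. Ma\~n\'e, ``Lagrangian flows: the dynamics of globally minimizing orbits,'' \emph{Bol. Soc. Brasil. Mat.}, vol.~28, 1997.
\bibitem{Aulbach} B. Aulbach, ``A classical approach to the analyticity problem of center manifolds,'' \emph{Z. Angew. Math. Phys.}, vol.~36, 1985.
\bibitem{JQ} V. Jurdjevic and J. P. Quinn, ``Controllability and stability,'' \emph{J. Differential Equations}, vol.~28, 1978.
\bibitem{Simons} J. Simons, ``Minimal varieties in Riemannian manifolds,'' \emph{Ann. of Math.}, vol.~88, 1968.
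\bibitem{MO} K. R. Meyer and D. C. Offin, \emph{Introduction to Hamiltonian Dynamical Systems and the N-Body Problem}, 3rd ed. Springer, 2017.
\bibitem{SSTC} L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev, and L. O. Chua, \emph{Methods of Qualitative Theory in Nonlinear Dynamics, Part I}. World Scientific, 1998.
\bibitem{ZDG} K. Zhou, J. C. Doyle, and K. Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\end{thebibliography}
\end{document}
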